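# On the Asymptotic Convergence Rate of the Parallel Schwarz Method for the Laplace Equation in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum-principle arguments show when the one-level parallel Schwarz method starts to contract, but say little about how fast the error then decays. We study this decay for the Dirichlet Laplacian with exact subdomain solves, in any dimension. If the spectral radius $\rho$ is below one, we enclose the worst-case error from both sides by a weighted heat flow and prove $|(-\log\rho)^{-1/2}-\Lambda^{-1/2}|\le\sqrt W$, where $\Lambda$ is the decay rate of the flow. The number $W$ is bounded independently of the number of subdomains if there are no triple overlaps, if the overlaps are uniformly thin, or if the subdomains are cut from a uniformly overlapping and uniformly connected covering. In these cases we obtain the exact leading term of $1-\rho$ as $\rho\to1$. We identify it for unequal intervals, for periodic coverings, and for shape-regular convex polytopes with small overlap.

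## 1 Introduction and main results

A domain decomposition method is weakly scalable if its iteration count stays bounded as subdomains of a fixed size are added. The parallel Schwarz method (PSM) has this property on chains of subdomains that all touch the external boundary, as observed in [4] and proved in [5]. It loses the property when many subdomains lie deep inside the domain. Ciaramella, Hassan and Stamm [6] asked how many iterations are then needed to reach a given tolerance.

For $N$ equal intervals, the main theorem of [6] states that the infinity norm of the powers of the iteration matrix drops below one after $\lceil N/2\rceil$ steps, and then decreases strictly at every step or every second step. The resulting bound on the spectral radius is exponentially close to one. Contraction after a number of steps given by the number of layers of subdomains is also known for waveform relaxation [10], for unions of disks and balls [7], and on manifolds [14]. These results do not give the size of the contraction. Subspace correction theory gives bounds with unspecified constants in the energy norm, for the multiplicative method and the additive preconditioner [15, 18]. These suggest an iteration count that is quadratic in the number of layers. Finer spectral information is available for equal strips, through the block Toeplitz structure of the iteration [3, 11]. To our knowledge, no earlier result gives the leading term of the rate or of the iteration count for general decompositions with cross points.

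The purpose of this article is to obtain these leading terms. The argument has three ingredients:

- a representation of the error by the number of times a Brownian path changes subdomain;
- a corrector, which compares this number with the clock of a weighted heat equation;
- the observation that the expected number of changes, minimised over the starting subdomain, is superharmonic, so that a corrector exists.

The stochastic interpretation of Schwarz methods is due to P.-L. Lions [13]. Correctors are borrowed from homogenisation [1]. Comparing a number of crossings with a local time is the idea behind Lévy's downcrossing theorem [17, Chap. VI]. Our contribution is the construction of the corrector and the estimates that follow from it.

We now state the results. Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded union of open sets $\Omega_1,\dots,\Omega_N$. We assume that $\Omega$ and the $\Omega_j$ are regular for the Dirichlet problem; an exterior cone condition suffices. On $\Gamma_j:=\partial\Omega_j\cap\Omega$ we are given Borel weights $\chi_{jk}\ge0$, with $\sum_k\chi_{jk}=1$ and $\chi_{jk}=0$ outside $\Omega_k$. The errors of the PSM solve, in the sense of Perron,

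$$\Delta e_j^{n+1}=0\ \text{ in }\Omega_j,\qquad e_j^{n+1}=\sum_k\chi_{jk}e_k^n\ \text{ on }\Gamma_j,\qquad e_j^{n+1}=0\ \text{ on }\partial\Omega_j\cap\partial\Omega .$$

We write this as $\mathbf e^{n+1}=T\mathbf e^n$ for families of bounded Borel functions, and $\|\cdot\|$ denotes the supremum norm and its operator norm. As in [6], positivity gives $\|T^n\|=\|T^n\mathbf 1\|\le1$. We set

$$\gamma:=-\log\rho(T),\qquad n(\varepsilon):=\min\{n:\|T^n\|\le\varepsilon\}.$$

The matrix of [6] acts on interface values only, and its $n$-th power has norm $\|T^{n+1}\|$. In particular, the spectral radii agree.

Let $G$ be the Green function of $-\Delta$ in $\Omega$. We call a Radon measure $\mu\ge0$ on $\Omega$ *admissible* if its potential $G\mu$ is bounded and continuous. Let $U$ be the heat flow with heat capacity $\mu$,

$$\mu\,\partial_tU=\Delta U\ \text{ in }\Omega,\qquad U=0\ \text{ on }\partial\Omega,\qquad U(0)=1,\tag{1}$$

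as defined precisely in Section 2. We set

$$\Lambda:=-\lim_{t\to\infty}t^{-1}\log\|U(t)\|,\qquad t(\varepsilon):=\min\{t\ge0:\|U(t)\|\le\varepsilon\}.$$

If $G\mu$ tends to zero at $\partial\Omega$, then Lemma 3 shows that

$$\Lambda=\inf_{v\in C_c^\infty(\Omega)}\frac{\int|\nabla v|^2\,dx}{\int v^2\,d\mu}.\tag{2}$$

**Definition 1.** A *corrector* for $\mu$ with bound $W>0$ is a family $(w_j)$ such that

$$\Delta w_j=\mu\ \text{ and }\ 0\le w_j\le W\ \text{ in }\Omega_j,\qquad w_j=1+\sum_k\chi_{jk}w_k\ \text{ on }\Gamma_j.\tag{3}$$

Each $w_j$ must be the sum of a continuous function on $\Omega_j\cup\Gamma_j$ and the harmonic extension of bounded Borel data, the latter being equal to its data on $\Gamma_j$. The interface condition may fail on a set of harmonic measure zero.

We need some geometric terms. The decomposition has *overlap $\delta$* if $\chi_{jk}(y)>0$ implies $B(y,\delta)\cap\Omega\subset\Omega_k$. The *overlap region* $O$ is the set of points in at least two subdomains. We write $\operatorname{tor}(O)$ for the supremum of the solution of $-\Delta u=1$ in $O$ with zero boundary values.

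**Definition 2.** A *uniform pattern* is a locally finite covering of $\mathbb R^d$ by connected regular open sets $D_j$ of diameter at most $\ell$, with weights $\chi_{jk}$ on $\partial D_j$ as above, such that the following hold for some $\delta>0$, $p\in(0,1]$ and $n_0\in\mathbb N$.

1. The set $D_k^\delta:=\{y:B(y,\delta)\subset D_k\}$ is non-empty, and $\chi_{jk}=0$ outside it.
2. Every harmonic $h\ge0$ in $D_k$ satisfies $\min_{D_k^\delta}h\ge p\max_{D_k^\delta}h$.
3. Write $j\to k$ if the harmonic extension of $\chi_{jk}$ to $D_j$ is at least $p$ on $D_j^\delta$. Whenever $D_j\cap D_k\neq\emptyset$, a chain of at most $n_0$ arrows leads from $j$ to $k$.

A decomposition is *cut from* the pattern if its subdomains are the non-empty sets $D_j\cap\Omega$, with these weights.

**Theorem 1.** *In (a) and (b), let $\mu$ be admissible and have a corrector with bound $W$.*

**(a)** *Put $R(a,b):=\exp\big(-(\sqrt a-\sqrt{b+W})_+^2/W\big)$. For all integers $n\ge0$, all $t\ge0$, all $j$ and all $x\in\Omega_j$,*
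$$U(t,x)-R(t,n)\ \le\ (T^n\mathbf 1)_j(x)\ \le\ U(t,x)+R(n,t).$$

**(b)** *We have $\rho(T)<1$ and*
$$\big|\gamma^{-1/2}-\Lambda^{-1/2}\big|\le\sqrt W.\tag{4}$$
*For $0<\alpha<\varepsilon<1$ and $\omega:=\sqrt W\big(1+\sqrt{\log(1/\alpha)}\big)$,*
$$\sqrt{t(\varepsilon+\alpha)}-\omega\ \le\ \sqrt{n(\varepsilon)}\ \le\ \sqrt{t(\varepsilon-\alpha)}+\omega+1.\tag{5}$$

**(c)** *Conversely, if $\rho(T)<1$, then there is an admissible $\mu$ with a corrector. Its bound can be taken to be*

- *(i) $W=1$, if no point lies in three subdomains;*
- *(ii) $W=1+2d\operatorname{tor}(O)/\delta^2$, if the decomposition has overlap $\delta$;*
- *(iii) $W=2p^{-2n_0-1}\big(1+(2n_0+3)^2\ell^2/\delta^2\big)$, if it is cut from a uniform pattern.*

*In cases (ii) and (iii), the condition $\rho(T)<1$ holds automatically and $\Lambda$ is given by (2).*

The bounds (i) and (iii) depend on neither $N$ nor $\Omega$. The same is true of (ii) when the overlaps are *uniformly thin*, meaning that every ball of radius $c\delta$ centred in $O$ has at least a fraction $p$ of its volume outside $O$. In that case $W\le1+C_dc^2/p$, whatever the sizes of the subdomains.

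Along any family with bounded $W$, (4) shows that $\rho(T)\to1$ if and only if $\Lambda\to0$, and that then
$$1-\rho(T)=\Lambda\big(1+\mathcal O(\sqrt\Lambda)\big).$$
The measure in (c) is determined by a problem posed on the overlap region alone; see (10). Our second theorem identifies the limiting problem in three situations.

**Theorem 2.**

**(a) Unequal intervals.** *Let $N\ge2$ and $\Omega_j=(a_j,b_j)$ with $a_1<a_2<b_1<a_3<b_2<\dots<a_N<b_{N-1}<b_N$. Let $\delta_j$ be the length and $x_j$ the midpoint of $(a_{j+1},b_j)$. The measure with mass $2/\delta_j$ at each $x_j$ has a corrector with $W=1$. Moreover,*
$$\frac1\Lambda\le\frac1{1-\rho(T)}\le\frac1\Lambda+1 .$$

**(b) Periodic coverings.** *Let a uniform pattern, with its weights, be invariant under a lattice of full rank. There are $m,W>0$, depending only on the pattern, such that $\mu=m\,dx$ has a corrector with bound $W$ for every decomposition cut from it. Thus $U(t)=e^{t\Delta/m}1$ and $\Lambda=\lambda_1(\Omega)/m$, where $\lambda_1$ is the first Dirichlet eigenvalue.*

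*The same conclusion holds with*
$$m=\frac{2d}{\delta(\ell-\delta)},\qquad W=\frac{m\ell^2}8$$
*if the $\Omega_j$ are intersections of $\Omega$ with axis-parallel cubes of side $\ell$ centred on a grid of spacing $\ell-\delta$, where $0<\delta<\ell$, and each face takes its data from the neighbour across that face.*

**(c) Polytopes with small overlap.** *Let $d\ge2$, and let $\mathbb R^d$ be tiled by closed convex polytopes $P_j$ of diameter at most $H$, each containing a ball of radius $c_0H$. Let $\Omega$ contain a ball of radius $2H$. Take $\Omega_j=\{x\in\Omega:\operatorname{dist}(x,P_j)<\eta\}$ with $0<\eta\le c_0H/2$, and let $\chi_{jk}=0$ outside $P_k$. With $S$ the surface measure on $\Sigma:=\bigcup_j\partial P_j$, put*
$$\lambda_\Sigma:=\inf_{v\in C_c^\infty(\Omega)}\frac{\int|\nabla v|^2\,dx}{\int_\Sigma v^2\,dS}.$$
*Then $\big|(\eta\lambda_\Sigma/\gamma)^{1/2}-1\big|\le C\sqrt{\eta/H}$, where $C$ depends only on $d$ and $c_0$.*

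In the setting of [6], the question raised there has the following answer. Let
$$\Theta(t):=\frac4\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1}e^{-(2k+1)^2\pi^2t}.$$

**Corollary 1.** *Let $(0,L)$ be decomposed into $N$ intervals of length $\ell$, where consecutive intervals exchange data and overlap by $\delta\in(0,\ell)$, so that $L=N\ell-(N-1)\delta$. Then*
$$\left|\sqrt{\frac{\delta(\ell-\delta)}{2\gamma}}-\frac L\pi\right|\le\frac{\ell}{\sqrt8}.$$
*As $\ell/L\to0$, uniformly in $\delta$ and in $\varepsilon\in(0,\frac12]$,*
$$n(\varepsilon)=\frac{2L^2}{\delta(\ell-\delta)}\,\Theta^{-1}(\varepsilon)\Big(1+\mathcal O\Big(\frac\ell L\sqrt{\log(L/\ell)}\Big)\Big).$$

All results concern the stationary iteration with exact subdomain solves. For unions of balls with triple intersections whose overlap degenerates at $\partial\Omega$, as in [7], Theorem 1 applies once $\rho(T)<1$, but we do not prove a bound on $W$ that is uniform in $N$.

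Sections 2, 3 and 4 prove the three parts of Theorem 1. Section 5 proves Theorem 2 and Corollary 1. We use classical potential theory as found in [8].

## 2 Proof of Theorem 1 (a)

Let $X$ be Brownian motion with generator $\Delta$. We write $\tau_Q$ for its exit time from an open set $Q$, and $\tau:=\tau_\Omega$.

Start $X$ at $x\in\Omega_j$ at time $\sigma_0=0$, with *label* $J_0=j$. Let $\sigma_{n+1}$ be the first exit time from $\Omega_{J_n}$ after $\sigma_n$. If $\sigma_{n+1}<\tau$, a *switch* occurs: the new label $J_{n+1}$ equals $k$ with probability $\chi_{J_nk}(X_{\sigma_{n+1}})$. Otherwise we stop and set all later $\sigma_i$ equal to $\tau$. Let $M\le\infty$ be the number of switches.

**Lemma 1.** *For all $n\ge0$, $(T^n\mathbf 1)_j(x)=\mathbb P_{x,j}(M\ge n)$.*

*Proof.* The Perron solution is the expectation of its data at the exit point. Hence $(T\mathbf e)_j(x)=\mathbb E_{x,j}[e_{J_1}(X_{\sigma_1});M\ge1]$. The claim follows by induction from the strong Markov property. ∎

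We use the following classical fact [2, Chaps. IV and VI], [16]. For admissible $\mu$ there is a continuous non-decreasing additive functional $(A_s)_{s\le\tau}$, with $A_0=0$, such that
$$\mathbb E_x\int_0^\tau f(X_s)\,dA_s=G(f\mu)(x)$$
for all $x\in\Omega$ and all Borel $f\ge0$. In particular, $G\mu(X_s)+A_s$ agrees for $s<\tau$ with the martingale $\mathbb E_x[A_\tau\mid\mathcal F_s]$. We define
$$U(t,x):=\mathbb P_x(A_\tau>t).$$
By the Markov property,
$$\int_0^tU(s,x)\,ds=\mathbb E_x\min(A_\tau,t)=\mathbb E_x\int_0^\tau 1_{\{A_\tau-A_s\le t\}}\,dA_s=G\big((1-U(t))\mu\big)(x),$$
which is the integrated form of (1). For $\mu=m\,dx$ we have $A_s=ms$, so $U(t)=e^{t\Delta/m}1$.

The next lemma compares $M$ with $A_\tau$. We state its two halves separately for use in Section 5.

**Lemma 2.** *Let $\mu$ be admissible, and let $(w_j)$ satisfy Definition 1 except possibly for the equation $\Delta w_j=\mu$. Let $\beta>0$ and $\theta:=\beta/(1+\beta W)$.*

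1. *If $\Delta w_j\le\mu$ in every $\Omega_j$, then $\mathbb E_{x,j}\,e^{\theta M-\beta A_\tau}\le e^{\beta W}$.*
2. *If $\Delta w_j\ge\mu$ in every $\Omega_j$, then $\mathbb E_{x,j}\,e^{\theta A_\tau-\beta M}\le e^{\beta W}$.*

*Proof.* For $s<\sigma_1$ put
$$Y_s:=w_j(X_s)-A_s=(w_j+G\mu)(X_s)-\big(G\mu(X_s)+A_s\big).$$
The function $w_j+G\mu$ is continuous. It is superharmonic in case 1 and subharmonic in case 2. So $Y$ is a continuous local supermartingale in case 1 and a continuous local submartingale in case 2.

By martingale convergence, a bounded harmonic extension tends to its data along almost every path. On $\{M\ge1\}$ we therefore have $w_j(X_s)\to w_j(X_{\sigma_1})$ almost surely as $s\uparrow\sigma_1$. This limit lies in $[0,W]$ and satisfies the interface condition in (3).

*Case 1.* Let $\Phi_j:=1+\beta w_j\in[1,1+\beta W]$. Then
$$d\big(e^{-\beta A}\Phi_j(X)\big)=\beta e^{-\beta A}\big(dY+(1-\Phi_j(X))\,dA\big),$$
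so $e^{-\beta A}\Phi_j(X)$ is a positive local supermartingale on $[0,\sigma_1)$. At the point of a switch,
$$\sum_k\chi_{jk}\Phi_k=\Phi_j-\beta\le(1-\theta)\Phi_j\le e^{-\theta}\Phi_j .$$
Fatou's lemma and $\Phi_j\ge1$ give
$$\Phi_j(x)\ge\mathbb E_{x,j}\big[e^{-\beta A_\tau};M=0\big]+\mathbb E_{x,j}\big[e^{\theta-\beta A_{\sigma_1}}\Phi_{J_1}(X_{\sigma_1});M\ge1\big].$$
Iterating $n$ times yields $\Phi_j(x)\ge\mathbb E_{x,j}\,e^{\theta\min(M,n)-\beta A_\tau}$. Now let $n\to\infty$ and use $\Phi_j\le e^{\beta W}$.

*Case 2.* Let $\Psi_j:=1+\beta(W-w_j)\in[1,1+\beta W]$. Then
$$d\big(e^{\theta A}\Psi_j(X)\big)=e^{\theta A}\big(-\beta\,dY+(\theta\Psi_j(X)-\beta)\,dA\big).$$
Since $\theta\Psi_j\le\beta$, this is again a positive local supermartingale. At a switch, $\sum_k\chi_{jk}\Psi_k=\Psi_j+\beta\le e^\beta\Psi_j$. The same iteration gives $\Psi_j(x)\ge\mathbb E_{x,j}[e^{\theta A_\tau-\beta M};M<n]$, and we let $n\to\infty$. ∎

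*Proof of Theorem 1 (a).* Lemma 1, case 1 of Lemma 2 and Markov's inequality give
$$(T^n\mathbf 1)_j(x)-U(t,x)\le\mathbb P_{x,j}(M\ge n,\ A_\tau\le t)\le e^{\beta(t+W)-\theta n}.$$
If $n>t+W$, choose $\beta$ with $1+\beta W=\sqrt{n/(t+W)}$. The right-hand side then equals $R(n,t)$. Otherwise $R(n,t)=1$ and there is nothing to prove. In the same way, case 2 gives
$$U(t,x)-(T^n\mathbf 1)_j(x)\le\mathbb P_{x,j}(A_\tau>t,\ M\le n)\le e^{\beta(n+W)-\theta t},$$
and the same choice with $n$ and $t$ exchanged gives $R(t,n)$. ∎

## 3 Proof of Theorem 1 (b)

We first identify the decay rate of $U$. Results of this kind are standard in the theory of additive functionals, and we include a proof.

**Lemma 3.** *Let $\mu$ be admissible. The limit $\Lambda$ exists in $(0,\infty]$, and*
$$\int v^2\,d\mu\le\|G\mu\|\int|\nabla v|^2\,dx\qquad\text{for all }v\in C_c^\infty(\Omega).\tag{6}$$
*If $G\mu$ tends to zero at $\partial\Omega$, then (2) holds.*

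*Proof.* The strong Markov property at the time $\inf\{s:A_s>t\}$ gives $\|U(t+t')\|\le\|U(t)\|\,\|U(t')\|$. Also $\|U(t)\|\le\|G\mu\|/t$. Hence $\Lambda$ exists and is positive.

Let $Kf:=G(f\mu)$, acting on bounded Borel functions. Kac's moment formula [9] states that $\mathbb E_xA_\tau^k=k!\,K^k1(x)$. So $\sup_x\mathbb E_xe^{\theta A_\tau}$ is finite for $\theta<1/\rho(K)$ and infinite for $\theta>1/\rho(K)$. By the definition of $\Lambda$, it is also finite for $\theta<\Lambda$ and infinite for $\theta>\Lambda$. Therefore $\rho(K)=1/\Lambda$.

The kernels of the powers of $K$ are symmetric and non-negative. By Schur's test, $K$ is bounded and self-adjoint on $L^2(\mu)$, and its norm $\kappa$ there satisfies $\kappa^k\le\|K^k\|$. Thus $\kappa\le\rho(K)\le\|G\mu\|$. The Green energy of $f\mu$ is its squared $H^{-1}$ norm:
$$\int fKf\,d\mu=\sup_{v\in C_c^\infty(\Omega)}\frac{(\int fv\,d\mu)^2}{\int|\nabla v|^2\,dx}.$$
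Taking the supremum over unit vectors $f\in L^2(\mu)$ shows that $1/\kappa$ is the infimum in (2). This proves (6).

It remains to show $\rho(K)\le\kappa$ when $G\mu$ vanishes at $\partial\Omega$. Take non-negative $\zeta_i\in C_c(\Omega)$ increasing to $1$, and let $K_i$ have the kernel $\zeta_i(x)\min(G(x,y),i)\zeta_i(y)$. Dini's theorem on $\overline\Omega$ gives $\|K-K_i\|=\|G\mu-K_i1\|\to0$. Given $\epsilon>0$, fix $i$ with $\|K-K_i\|\le\epsilon$.

The operator $K_i$ is bounded from bounded functions to $L^2(\mu)$, and from $L^2(\mu)$ to bounded functions. Expand $K^k=(K_i+(K-K_i))^k$ and group the terms by the positions of their first and last factors $K_i$. The factors between these two sum to a power of $K$, which we estimate in $L^2(\mu)$. This gives $\|K^k\|\le C_\epsilon k^2\max(\epsilon,\kappa)^k$. Hence $\rho(K)\le\kappa$. ∎

*Proof of Theorem 1 (b).* Let $0<\lambda<\Lambda$. For large $n$, define $z$ by $\sqrt n=\sqrt z\,(\lambda^{-1/2}+\sqrt W)$ and put $t=z/\lambda-W$. Then $R(n,t)=e^{-z}$ and $\|U(t)\|\le Ce^{-z}$, with $C$ independent of $n$. By (a), $\|T^n\|\le(C+1)e^{-z}$. Letting $n\to\infty$ and then $\lambda\uparrow\Lambda$, we obtain $\rho(T)<1$ and
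$$\gamma^{-1/2}\le\Lambda^{-1/2}+\sqrt W.\tag{7}$$

Next let $0<\lambda<\gamma$. Put $z=\lambda(n+W)$ and $\sqrt t=\sqrt z\,(\lambda^{-1/2}+\sqrt W)$. By (a), $\|U(t)\|\le\|T^n\|+e^{-z}\le Ce^{-z}$. Letting $n\to\infty$ and then $\lambda\uparrow\gamma$ gives
$$\Lambda^{-1/2}\le\gamma^{-1/2}+\sqrt W.\tag{8}$$
This proves (4). Note that (7) uses only $\Delta w_j\le\mu$, and (8) uses only $\Delta w_j\ge\mu$.

Finally, $R(a,b)\le\alpha$ whenever $\sqrt a\ge\sqrt b+\omega$. The minimum defining $t(\varepsilon)$ exists because $U(\cdot,x)$ is right-continuous. With $t=t(\varepsilon-\alpha)$ and $n=\lceil(\sqrt t+\omega)^2\rceil$, part (a) gives $\|T^n\|\le\varepsilon$. With $n=n(\varepsilon)$ and $t=(\sqrt n+\omega)^2$, it gives $\|U(t)\|\le\varepsilon+\alpha$. These two statements imply (5). ∎

## 4 Proof of Theorem 1 (c)

If $\rho(T)<1$, then by Lemma 1 the functions
$$V_j(x):=\sum_{n\ge1}(T^n\mathbf 1)_j(x)=\mathbb E_{x,j}M,\qquad V(x):=\min_{k:\,x\in\Omega_k}V_k(x)$$
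are bounded. They yield the corrector.

**Lemma 4.** *Let $\rho(T)<1$. Then $V$ is continuous and superharmonic in $\Omega$, the measure $\mu:=-\Delta V$ is admissible with $G\mu\le V$, and $w_j:=V_j-V$ is a corrector for $\mu$.*

*Proof.* The function $V_j$ is the harmonic extension of the data $1+\sum_k\chi_{jk}V_k$ on $\Gamma_j$ and $0$ elsewhere. On $\Gamma_j$ these data are at least $1+V$.

Fix $y\in\Omega$, and let $v_*:=\lim_{r\to0}\inf_{B(y,r)}V$. If $y\in\Gamma_j$, the regularity of $\Omega_j$ gives
$$\liminf_{\Omega_j\ni x\to y}V_j(x)\ge1+v_* .$$
Let $\widetilde V$ be the minimum of those $V_k$ with $y\in\Omega_k$. It is continuous and superharmonic near $y$. Every other subdomain that meets all neighbourhoods of $y$ has $y$ on its interface. Hence $v_*\ge\min(\widetilde V(y),1+v_*)$, which forces $v_*\ge\widetilde V(y)$. Consequently the $V_j$ with $y\in\Gamma_j$ exceed $\widetilde V$ near $y$, and $V=\widetilde V$ there.

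Thus $V$ is continuous, superharmonic and non-negative. By the Riesz decomposition, $V-G\mu$ is a non-negative harmonic function, so $\mu$ is admissible and $G\mu\le V$. The $w_j$ are bounded and non-negative, and $\Delta w_j=\mu$ in $\Omega_j$. Subtracting $V$ from the boundary data of $V_j$ gives the interface condition. ∎

We must now bound
$$W_0:=\max_j\sup_{\Omega_j}w_j=\sup\{V_j(x)-V_k(x):x\in\Omega_j\cap\Omega_k\}.$$
For an open set $Q\subset\Omega$ containing $x$, let $M_Q$ be the number of switches at times at most $\tau_Q$, and let $J_Q$ be the label after them. The strong Markov property gives
$$V_j(x)=\mathbb E_{x,j}M_Q+\mathbb E_x\big[V(X_{\tau_Q});\tau_Q<\tau\big]+\mathbb E_{x,j}\big[w_{J_Q}(X_{\tau_Q});\tau_Q<\tau\big].\tag{9}$$
The middle term does not depend on $j$.

**Lemma 5.** *If the decomposition has overlap $\delta$, then*
$$\mathbb E_{x,j}M_Q\le1+2d\,\mathbb E_x\tau_Q/\delta^2.$$
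*Moreover, $\rho(T)<1$, and the potential $G\mu$ of Lemma 4 tends to zero at $\partial\Omega$.*

*Proof.* Consecutive switches take place at points at least $\delta$ apart. By optional stopping,
$$\delta^2\,\mathbb E_{x,j}(M_Q-1)\le\sum_{n\ge0}\mathbb E_{x,j}\big|X_{\sigma_{n+1}\wedge\tau_Q}-X_{\sigma_n\wedge\tau_Q}\big|^2\le2d\,\mathbb E_x\tau_Q .$$
Taking $Q=\Omega$ and using Lemma 1, we get $\|T^n\|\le C/n$. Hence $\rho(T)<1$.

Every $x\in\Omega$ lies in some $\Omega_k$ with $\operatorname{dist}(x,\Gamma_k)\ge\delta/2$. Indeed, if $x\in\Omega_j$ and $|x-y|<\delta/2$ for some $y\in\Gamma_j$, then any $k$ with $\chi_{jk}(y)>0$ will do. Starting with such a label, every switch, including the first, follows a displacement of at least $\delta/2$. The same computation gives $G\mu(x)\le V(x)\le8d\,\mathbb E_x\tau/\delta^2$. This tends to zero at $\partial\Omega$ because $\Omega$ is regular. ∎

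*Proof of Theorem 1 (c).* A decomposition cut from a uniform pattern has overlap $\delta$. So, by Lemmas 3, 4 and 5, only the three bounds remain to be proved.

Outside $O$ we have $w_j=0$. Hence the last term of (9) vanishes for $Q=O$, and
$$w_j(x)=\mathbb E_{x,j}M_O-\min_{k:\,x\in\Omega_k}\mathbb E_{x,k}M_O\qquad\text{for }x\in O\cap\Omega_j .\tag{10}$$

(i) If a point of $\Gamma_j$ belonged to $O$, nearby points of $\Omega_j$ would lie in three subdomains. So no switch occurs before $\tau_O$, and $M_O\le1$. By (10), $W_0\le1$.

(ii) This follows from (10) and Lemma 5, since $\sup_x\mathbb E_x\tau_O=\operatorname{tor}(O)$. If the overlaps are uniformly thin, a path started in $O$ is outside $O$ at time $(c\delta)^2$ with probability at least $p/C_d$. The Markov property then gives $\operatorname{tor}(O)\le C_dc^2\delta^2/p$, which yields the bound stated after Theorem 1.

(iii) Fix $x\in\Omega_j\cap\Omega_k$ and $y_0\in D_j^\delta$, and let $B:=B(x,(2n_0+3)\ell)$. Run the labelled path for the whole pattern, ignoring $\partial\Omega$. Before time $\tau$ it agrees with the path of Section 2. Let $Z$ be its position and label at time $\tau_B$.

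Start at $x$ with label $i\in\{j,k\}$. The first switch produces a label $i'$ at a point of $D_{i'}^\delta$, and $D_{i'}$ meets $D_i$. A chain of at most $2n_0$ arrows leads from $i'$ to $j$. So, with probability at least $p^{2n_0}$, one of the first $2n_0+1$ switches produces the label $j$ at a point of $D_j^\delta$. By condition 2 of Definition 2, the law of the next exit point then dominates $p$ times the harmonic measure of $D_j$ seen from $y_0$. All this takes place inside $B$. Hence, for both values of $i$, the law of $Z$ dominates $q:=p^{2n_0+1}$ times the law of $Z$ for the path started at $(y_0,j)$.

Put $f(y,l):=w_l(y)$ for $y\in\Omega_l$ and $f:=0$ otherwise, so that $0\le f\le W_0$. The domination gives $\mathbb E_{x,j}f(Z)-\mathbb E_{x,k}f(Z)\le(1-q)W_0$. Let $a:=\mathbb P_x(\tau_B\ge\tau)$. The difference
$$\mathbb E_{x,j}[f(Z);\tau_B<\tau]-\mathbb E_{x,k}[f(Z);\tau_B<\tau]$$
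is at most $(1-a)W_0$, and also at most $(1-q+a)W_0$. It is therefore at most their mean, $(1-q/2)W_0$.

Now apply (9) and Lemma 5 with $Q=B\cap\Omega$, using $2d\,\mathbb E_x\tau_B=(2n_0+3)^2\ell^2$. Taking the supremum over $x$, $j$ and $k$, we find
$$W_0\le1+(2n_0+3)^2\ell^2/\delta^2+(1-q/2)W_0 .$$
Since $W_0$ is finite, the bound follows. ∎

## 5 Proofs of Theorem 2 and Corollary 1

Every measure $\mu$ in this section is finite and satisfies $\mu(B(x,r))\le C_\mu r^{d-1}$. The functions $G(x,\cdot)$ are then uniformly $\mu$-integrable, so $G\mu$ is continuous and vanishes at $\partial\Omega$. Thus $\mu$ is admissible and (2) holds.

*Proof of Theorem 2 (a).* The corrector is
$$w_j(x)=\frac{2(x-x_j)_+}{\delta_j}+\frac{2(x_{j-1}-x)_+}{\delta_{j-1}},$$
where undefined terms are omitted for $j=1,N$.

For the sharper bound we use a variational formula for $\rho(T)$. It is a version of the classical description of Schwarz rates by an angle between subspaces [12]. On $H_0^1(\Omega)$ let
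$$E(v):=\int|v'|^2\,dx,\qquad F(v):=\sum_{j<N}\frac{2v(a_{j+1})v(b_j)}{\delta_j},\qquad\kappa:=\max_{v\ne0}\frac{F(v)}{E(v)}>0 .$$
Since $F(|v|)\ge F(v)$, there is a maximiser $v\ge0$. By the Euler–Lagrange equation, $v$ is piecewise affine. Its slope drops by $v(b_j)/(\kappa\delta_j)$ at $a_{j+1}$ and by $v(a_{j+1})/(\kappa\delta_j)$ at $b_j$. So $v$ is concave, and hence positive in $\Omega$.

Let $e_j$ be the affine function that agrees with $v$ on $\Omega_j\setminus O$. The slope drops give
$$e_j(b_j)=(1+\kappa^{-1})\,e_{j+1}(b_j),\qquad e_{j+1}(a_{j+1})=(1+\kappa^{-1})\,e_j(a_{j+1}).$$
Thus $T\mathbf e=\frac\kappa{1+\kappa}\mathbf e$. Since $\mathbf e\ge c\,T\mathbf 1$ for some $c>0$, this eigenvalue is $\rho(T)$. Therefore $1/(1-\rho(T))=1+\kappa$, and we must show that $\Lambda^{-1}-1\le\kappa\le\Lambda^{-1}$.

Every $u$ that is affine on each overlap satisfies
$$F(u)=\int u^2\,d\mu-\frac12\int_O|u'|^2\,dx.\tag{11}$$
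Taking $u=v$ gives $\kappa\le1/\Lambda$.

For the lower bound we may assume $\Lambda<1$. Let $\phi\in H_0^1(\Omega)$ minimise the quotient in (2), with $\int\phi^2d\mu=1$. It is affine away from the $x_j$, and its slope drops by $2\Lambda\phi(x_j)/\delta_j$ at $x_j$. Let $u$ be obtained by replacing $\phi$ by its chord on each overlap. There $\phi-u$ is a tent of height $\Lambda\phi(x_j)/2$, orthogonal to $u$ in energy. Hence
$$E(u)=\Lambda-\sum_j\frac{\Lambda^2\phi(x_j)^2}{\delta_j}=\Lambda\Big(1-\frac\Lambda2\Big),\qquad\int u^2\,d\mu=\Big(1-\frac\Lambda2\Big)^2 .$$
By (11), $\kappa\ge(1-\Lambda/2)/\Lambda-1/2=\Lambda^{-1}-1$. ∎

*Proof of Theorem 2 (b).* There are finitely many sets $D_j$ modulo the lattice. Consider the Banach space of periodic families $h=(h_j)$ with $h_j\in C(D_j^\delta)$. Let $(\widehat Th)_j$ be the harmonic extension of $\sum_k\chi_{jk}h_k$ to $D_j$. After restriction to the compact sets $D_j^\delta$, this defines a compact operator, by the interior gradient estimate.

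Suppose that $h=\widehat Th$, and that the maximum $c$ of $h$ is attained in $D_j^\delta$. By the strong maximum principle, $h_j\equiv c$. If $j\to k$, then $h_k$ must also attain the value $c$. By condition 3 of Definition 2 and the connectedness of $\mathbb R^d$, every index is reached in this way. So $h$ is constant. By the Fredholm alternative, the range of $I-\widehat T$ has codimension one.

This range contains no strictly positive family, because $h-\widehat Th\le0$ at a minimum of $h$. Let $g_j$ solve $-\Delta g_j=1$ in $D_j$ with zero boundary values. As $g$ is strictly positive, there are $m\in\mathbb R$ and $h$ with $h-\widehat Th=1-mg$. The same observation shows that $m>0$.

On $\overline{D_j}$ define $w_j:=1+(\widehat Th)_j-mg_j$. Then $\Delta w_j=m$ in $D_j$, and $w_j=h_j$ on $D_j^\delta$. Hence $w_j=1+\sum_k\chi_{jk}w_k$ on $\partial D_j$. The family is bounded, and adding a common constant makes it non-negative. Its restriction to any $\Omega$ is the required corrector.

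For cubes with centres $c_j$, take $w_j(x):=|x-c_j|^2/(\delta(\ell-\delta))$. Then $\Delta w_j=m$ and $0\le w_j\le m\ell^2/8$. On a face with neighbour $k$,
$$|x-c_j|^2-|x-c_k|^2=\ell^2/4-(\ell/2-\delta)^2=\delta(\ell-\delta),$$
so $w_j=1+w_k$. The lower-dimensional faces have harmonic measure zero. ∎

We turn to part (c), where constants $C$ depend only on $d$ and $c_0$. Let $d_j:=\operatorname{dist}(\cdot,P_j)$ and $\nu_j:=\Delta d_j$. Since $d_j$ is convex and $1$-Lipschitz, $\nu_j$ is a non-negative measure with $\nu_j(B(x,r))\le Cr^{d-1}$. It dominates the surface measure of $\partial P_j$. Let $\Sigma'$ be the union of the $(d-2)$-dimensional faces of all the polytopes, and put
$$\mathcal Z:=\{x:\operatorname{dist}(x,\Sigma')\le(2+2/c_0)\eta\},\qquad\nu:=1_{\mathcal Z}\sum_j1_{\Omega_j}\nu_j .$$

**Lemma 6.** *In the setting of Theorem 2 (c), we have $\nu_j=S$ on $\Omega_j\setminus\mathcal Z$ and $\lambda_\Sigma\le C/H$. Moreover,*
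$$\int v^2\,d\nu\le C\sqrt{\eta/H}\;\lambda_\Sigma^{-1}\int|\nabla v|^2\,dx\qquad\text{for all }v\in C_c^\infty(\Omega).\tag{12}$$

*Proof.* Let $x\in\Omega_j\setminus(\mathcal Z\cup P_j)$, and let $y$ be its projection onto $P_j$. Then $\operatorname{dist}(y,\Sigma')>2\eta/c_0$. So $y$ lies inside a facet of $P_j$, and $d_j$ is affine near $x$.

The point $y$ also lies inside a facet of some $P_k$ on the other side of the same hyperplane. That facet contains the disc of radius $2\eta/c_0$ about $y$. Let $z$ be the centre of a ball of radius $c_0H$ in $P_k$. We can write $x=az+(1-a)y'$ with $y'$ in the hyperplane and $0<a\le\eta/(c_0H)\le\frac12$. Then $|y'-y|\le2aH\le2\eta/c_0$, so $y'\in P_k$ and $x$ is interior to $P_k$.

Thus, within $\Omega_j\setminus\mathcal Z$, both $S$ and $\nu_j$ are carried by the interiors of the facets of $P_j$. Across these the normal derivative of $d_j$ jumps by one. This proves the first claim.

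Let $B(x_0,2H)\subset\Omega$. A cut-off equal to one on $\overline{B(x_0,H)}$ equals one on a whole polytope, whose surface area is at least $H^{d-1}/C$. The cut-off can be chosen with energy at most $CH^{d-2}$. Hence $\lambda_\Sigma\le C/H$.

By a volume comparison, at most $C$ polytopes meet any ball of radius $H$. By convexity, two polytopes share a $(d-1)$-dimensional piece of at most one facet of each. So every polytope has at most $C$ facets, and hence at most $C$ faces of dimension $d-2$. For $\eta\le r\le4H$, the set $\mathcal Z\cap B(x,r)$ can therefore be covered by $C(r/\eta)^{d-2}$ balls of radius $\eta$. It follows that
$$\nu(B(x,r))\le Cr^{d-2}\min(r,\eta)\qquad\text{for }0<r\le4H.$$
In any ball $B$ of radius $2H$, the Green potential of $\nu$ at $x$ is thus at most
$$C\int_0^{4H}\nu(B(x,r))\,r^{1-d}\,dr\le C\eta\big(1+\log(4H/\eta)\big)\le C\sqrt{\eta H}.$$
We apply (6) in $B$ to the product of $v$ with a cut-off, and sum over a covering by such balls with bounded multiplicity. This gives
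$$\int v^2\,d\nu\le C\sqrt{\eta H}\int\big(|\nabla v|^2+H^{-2}v^2\big)\,dx .$$
Integration along parallel chords of $P_j$ gives
$$\int_{P_j}v^2\,dx\le2H\int_{\partial P_j}v^2\,dS+2H^2\int_{P_j}|\nabla v|^2\,dx.$$
Summing over $j$, we obtain $\int v^2d\nu\le C\sqrt{\eta/H}\,(H+\lambda_\Sigma^{-1})\int|\nabla v|^2dx$. Since $H\le C/\lambda_\Sigma$, this is (12). ∎

*Proof of Theorem 2 (c).* The functions $w_j:=d_j/\eta$ take values in $[0,1]$ on $\Omega_j$. They satisfy the interface condition, since $w_j=1$ on $\Gamma_j$ and $w_k=0$ on $P_k$. Put
$$\mu^-:=\eta^{-1}1_{\Omega\setminus\mathcal Z}\,S,\qquad\mu^+:=\mu^-+\eta^{-1}\nu,$$
and let $\Lambda^\pm$ be the corresponding rates. By Lemma 6, $\mu^-\le\Delta w_j\le\mu^+$ in $\Omega_j$. So (7) and (8) give
$$(\Lambda^-)^{-1/2}-1\le\gamma^{-1/2}\le(\Lambda^+)^{-1/2}+1.\tag{13}$$
We also have $\mu^-\le\eta^{-1}S\le\mu^+$ in $\Omega$. By (2) and (12), $|\eta\lambda_\Sigma/\Lambda^\pm-1|\le C\sqrt{\eta/H}$. The claim follows on multiplying (13) by $\sqrt{\eta\lambda_\Sigma}$, which is at most $C\sqrt{\eta/H}$. ∎

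*Proof of Corollary 1.* Theorem 2 (b) applies with $m=2/(\delta(\ell-\delta))$, $W=m\ell^2/8\ge1$ and $\Lambda=\pi^2/(mL^2)$. Dividing (4) by $\sqrt m$ gives the first claim.

The heat flow is largest at the midpoint of $(0,L)$, so $\|U(t)\|=\Theta(t/(mL^2))$ and $t(\varepsilon)=mL^2\Theta^{-1}(\varepsilon)$. Submultiplicativity gives $\Theta(t)\ge e^{-\pi^2t}$, that is, $\Theta^{-1}(\varepsilon)\ge\pi^{-2}\log(1/\varepsilon)$. The function $-\Theta'/\Theta$ is continuous, is positive for $t>0$ by the strong maximum principle, and tends to $\pi^2$ as $t\to\infty$. Hence $\Theta^{-1}(\varepsilon)$ is a Lipschitz function of $\log\varepsilon$ for $\varepsilon\le3/4$.

Let $h:=\ell/L\le\frac12$ and take $\alpha=h\varepsilon$. Then $t(\varepsilon\pm\alpha)=t(\varepsilon)(1+\mathcal O(h))$, and
$$\frac{\omega+1}{\sqrt{t(\varepsilon)}}\le Ch\sqrt{\frac{\log(1/(h\varepsilon))}{\log(1/\varepsilon)}}\le C'h\sqrt{\log(1/h)}$$
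with absolute constants. The second claim now follows from (5). ∎

## References

1. A. Bensoussan, J.-L. Lions, G. Papanicolaou. *Asymptotic Analysis for Periodic Structures*. North-Holland, 1978.
2. R. M. Blumenthal, R. K. Getoor. *Markov Processes and Potential Theory*. Academic Press, 1968.
3. N. Bootland, V. Dolean, A. Kyriakis, J. Pestana. Analysis of parallel Schwarz algorithms for time-harmonic problems using block Toeplitz matrices. *Electron. Trans. Numer. Anal.* 55 (2022), 112–141.
4. E. Cancès, Y. Maday, B. Stamm. Domain decomposition for implicit solvation models. *J. Chem. Phys.* 139 (2013), 054111.
5. G. Ciaramella, M. J. Gander. Analysis of the parallel Schwarz method for growing chains of fixed-sized subdomains. Part I, *SIAM J. Numer. Anal.* 55 (2017); Part II, *ibid.* 56 (2018); Part III, *Electron. Trans. Numer. Anal.* 49 (2018).
6. G. Ciaramella, M. Hassan, B. Stamm. On the scalability of the parallel Schwarz method in one-dimension. arXiv:1912.10971, 2019.
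7. G. Ciaramella, M. Hassan, B. Stamm. On the scalability of the Schwarz method. *SMAI J. Comput. Math.* 6 (2020), 33–68.
8. J. L. Doob. *Classical Potential Theory and Its Probabilistic Counterpart*. Springer, 1984.
9. P. J. Fitzsimmons, J. Pitman. Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process. *Stochastic Process. Appl.* 79 (1999), 117–134.
10. M. J. Gander, H. Zhao. Overlapping Schwarz waveform relaxation for the heat equation in $n$ dimensions. *BIT* 42 (2002), 779–795.
11. M. J. Gander, H. Zhang. Schwarz methods by domain truncation. *Acta Numer.* 31 (2022); arXiv:2207.09791.
12. P.-L. Lions. On the Schwarz alternating method I. In *First International Symposium on Domain Decomposition Methods for Partial Differential Equations*. SIAM, 1988.
13. P.-L. Lions. On the Schwarz alternating method II: Stochastic interpretation and order properties. In *Domain Decomposition Methods*. SIAM, 1989.
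14. L. Qin. The geometric convergence of a parallel domain decomposition method on manifolds. arXiv:2609.09911, 2026.
15. A. Reusken, B. Stamm. Analysis of the Schwarz domain decomposition method for the conductor-like screening continuum model. arXiv:2006.01935, 2020.
16. D. Revuz. Mesures associées aux fonctionnelles additives de Markov I. *Trans. Amer. Math. Soc.* 148 (1970), 501–531.
17. D. Revuz, M. Yor. *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.
18. A. Toselli, O. Widlund. *Domain Decomposition Methods: Algorithms and Theory*. Springer, 2005.
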